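\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Maintaining approximate Katz centrality\\
through a whole sequence of removals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We keep every Katz score of a directed or undirected graph with $m$ edges within a factor $1+\eps$ of its exact value while edges and nodes are removed one after another. Given a bound $X$ on the initial scores with $\log X=m^{o(1)}$, the whole sequence costs $m^{1+o(1)}/\eps$ exact arithmetic operations in expectation. Existing updates by walk counting cost at least order $m$ for each removal in the worst case. For undirected graphs, our assumption covers all damping parameters with $1-\alpha\rho(A)\ge m^{-O(1)}$. For $2/m\le\eps\le1/6$, the cost is optimal up to the factor $m^{o(1)}$ among methods that store the scores explicitly. In the undirected case we also obtain the loss of total network communicability caused by each removal to within a factor $(1+\eps)^2$.
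\end{abstract}

\section{Motivation}
Katz centrality ranks a node by a damped count of the walks that leave it~\cite{Katz}. When the links of a network fail one after another, these counts must be revised many times. What matters then is the cost of the whole sequence of revisions, and the error left at its end.

Arrigo, Bertaccini and Filippo~\cite[Theorem~4.1 and its corollaries]{ABF} wrote the change caused by a removal as a series over the walks that are lost. Truncation at length $k$ gives an update in $O(km)$ operations on a graph with $m$ edges \cite[Proposition~6.1]{ABF}. The error that accumulates over successive updates is examined there experimentally. The same paper bounds from above the loss of total network communicability.

Several other strategies are available. Exact formulas in terms of entries of the resolvent appear in~\cite{BCZ,SZZ}, and an incremental iterative solver in~\cite{NB}. The method of~\cite{vdG} certifies individual scores when the damping parameter is below the reciprocal of the maximum degree, but an update may still take several passes over all edges. Dynamic matrix inversion~\cite{San} takes polynomial time per update. The scores can also be recomputed in nearly linear time, with polylogarithmic dependence on the conditioning~\cite{AJSS}. On sparse graphs, none of these guarantees a total cost below order $m^2$ for a sequence of order $m$ removals.

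Almost-linear total cost was recently achieved for single-source distances under deletions~\cite{CLMW} and for effective resistance queries under insertions~\cite{GKP}. For directed PageRank it is impossible: explicitly maintaining a constant factor approximation can require $n^{2-\delta}$ operations for $O(n)$ deletions, for any $\delta>0$~\cite{JLMOS}.

In this paper we show that it is possible for Katz centrality. Suppose that the initial scores are at most $X$, with $\log X=m^{o(1)}$. Theorem~\ref{thm:main} maintains all scores within a factor $1+\eps$, through any sequence of removals, in
\[
m^{1+o(1)}/\eps
\]
expected arithmetic operations in total. For fixed $\eps$, an average removal in a long sequence thus costs $m^{o(1)}$ instead of $O(km)$. Errors do not accumulate, the graph may be directed, and the damping parameter enters the cost only through $\log X$.

The main obstacle is that, near the critical damping, walks are long and small local errors add up along them. We therefore maintain a second vector, which measures the influence of each node on the logarithms of all scores. It determines how much residual each node can tolerate, and it lets us charge all work to the walks that are lost.

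Some ingredients are borrowed. Two-sided scaling of an M-matrix to diagonal dominance is used in~\cite{AJSS}, and our linear solver is that of~\cite{CKK}. Batches of doubling size go back to~\cite{BS} and are also used in~\cite{GKP}. We further need a local solver in the tradition of~\cite{ACL,WY}. Li, Xu, Yang and Zhou~\cite{LXYZ} gave an almost-linear one for PageRank on unweighted undirected graphs, with idealized inner solves. The one in Section~\ref{sec:local} shares with theirs the recursion over volume scales and the counting of multiplicative increases. It is only a tool here, and we prove it because our matrices are weighted and nonsymmetric.

\subsection{Background and notation}
Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge2$ edges, without loops, repeated edges or isolated nodes. An undirected edge counts as two opposite directed edges. The adjacency matrix has $A_{uv}=1$ if $u\to v$, and $A_{uv}=0$ otherwise. Let $d_v$ be the in-degree plus the out-degree of $v$ in $G$. The vector $d$ stays fixed throughout, with $d\ge\bone$ and $\bone^Td=2m$. For $U\subseteq V$, put $\vol(U)=\sum_{v\in U}d_v$.

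Inequalities, absolute values, positive parts $(\cdot)^+$, products $\circ$ and quotients of vectors are entrywise. Logarithms are natural unless a base is shown.

Fix $\alpha>0$ with $\alpha\rho(A)<1$. For $0\le W\le A$, set
\[
M=I-\alpha W,\qquad x(W)=M^{-1}\bone=\sum_{k\ge0}\alpha^kW^k\bone .
\]
Then $M^{-1}\ge0$, and $x(W)\ge\bone$ is nondecreasing in $W$. The Katz vector of $G$ is $x=x(A)$. We write $x^\cS$ for the Katz vector after the removal of a set $\cS$ of edges. As in~\cite{ABF}, removing a node means removing its remaining edges.

\subsection{Problem setting and outline}
We are given $G$, $\alpha$, a tolerance $0<\eps\le1$ and a bound $X\ge\max_vx_v$. For undirected graphs one can take $X=\sqrt n/(1-\alpha\rho(A))$. Removals arrive one at a time, and after each of them an array must hold approximations to all scores.

We count exact arithmetic operations and comparisons at unit cost. Sparse vectors are kept in search trees. Put $L=\log(8mX)$. The symbol $\omega$ stands for any quantity of the form
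\begin{equation}\label{eq:omega}
\omega=L^{O(1)}\exp\bigl(O(\sqrt{\log m\,\log L})\bigr),
\end{equation}
where the implied constants are absolute and may change from line to line. If $\log X=m^{o(1)}$, then $\omega=m^{o(1)}$.

Section~\ref{sec:pair} gives a local condition that certifies all scores at once. Section~\ref{sec:local} describes the local solver. The updating algorithm, the main theorem and a lower bound are in Section~\ref{sec:update}. Section~\ref{sec:tc} treats total network communicability, and Section~\ref{sec:end} concludes.

\section{Certifying Katz centrality with a pair of vectors}\label{sec:pair}
We begin with an inequality that will be used twice. It is a matrix analogue of exponential integrability estimates for potentials; cf.~\cite{BM,GV}.

\begin{lemma}\label{lem:log}
Let $K$ be a nonsingular matrix with nonpositive off-diagonal entries, such that $K\bone\ge0$ and $q:=K^T\bone>0$. Then, for every $v$,
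\[
(K^{-1}q)_v\le2\log\bigl(2\|q\|_1/q_v\bigr).
\]
\end{lemma}
\begin{proof}
Let $f=K^{-1}q$ and $\varphi(t)=e^{t/2}-1$. Since $\varphi$ is convex and $\varphi(0)=0$,
\begin{align*}
(K\varphi(f))_v&=\sum_{u\ne v}|K_{vu}|\bigl(\varphi(f_v)-\varphi(f_u)\bigr)+(K\bone)_v\,\varphi(f_v)\\
&\le\varphi'(f_v)\Bigl(\sum_{u\ne v}|K_{vu}|(f_v-f_u)+(K\bone)_vf_v\Bigr)=\tfrac12e^{f_v/2}q_v .
\end{align*}
Summing over $v$ gives $\sum_vq_v(e^{f_v/2}-1)\le\frac12\sum_vq_ve^{f_v/2}$. Hence $\sum_vq_ve^{f_v/2}\le2\|q\|_1$, and it suffices to keep one term of this sum.
\end{proof}

\begin{definition}\label{def:dom}
Let $\Lambda=6mX$. A matrix $K\in\R^{n\times n}$ is \emph{dominant} if its off-diagonal entries are nonpositive and vanish between nodes not joined in $G$ in either direction, and
\[
K\bone\ge\Lambda^{-1}\bone,\qquad K^T\bone\ge\Lambda^{-1}\bone,\qquad K_{vv}\le\Lambda\quad\text{for all }v.
\]
\end{definition}
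If $K$ is dominant, so is $K^T$. Every principal submatrix $N$ of $K$ satisfies the same three inequalities. It is thus a nonsingular M-matrix, with $N^{-1}\ge0$ and $N^{-1}\bone\le\Lambda\bone$.

We now fix the parameters
\[
J=\lceil\log_2m\rceil,\quad \kappa=\frac1{2(J+2)},\quad \lambda=4\log(12m),\quad
\Gamma=\frac{6\lambda}{\kappa},\quad \Theta=\max\Bigl\{\Gamma^2,\frac{3\lambda}{\eps}\Bigr\}.
\]
Note that $1/\kappa\le\omega$ and $\Theta\le\omega/\eps$.

\begin{definition}\label{def:bal}
For $0\le W\le A$ and positive vectors $y,p\in\R^n$, the \emph{residual} is $r=(r^1,r^2)\in\R^{2n}$, where
\[
r^1=\Theta\,p\circ(My-\bone)-d,\qquad r^2=\Gamma\,(y\circ M^Tp-d).
\]
The pair $(y,p)$ is \emph{balanced} for $W$ if $|r|\le\hat d/2$, where $\hat d=(d,d)$.
\end{definition}

The loss of walks will be measured by the function
\[
\Phi(W)=\sum_vd_v\log x_v(W),\qquad 0\le\Phi(W)\le2m\log X .
\]

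\begin{proposition}\label{prop:pair}
Let $(y,p)$ be balanced for $W$, and let $K=\diag(p)M\diag(y)$. Then
\begin{enumerate}
\item[(i)] $K^{-1}d\le\lambda\bone$ and $K^{-T}d\le2\cdot\bone$;
\item[(ii)] $x(W)\le y\le(1+\eps)\,x(W)$;
\item[(iii)] $K$ is dominant;
\item[(iv)] $\partial\Phi/\partial W_{uv}\ge\alpha p_uy_v/3$ for every edge $u\to v$ of $G$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $K^{-1}\ge0$ and
\[
K\bone=p+(d+r^1)/\Theta\ge p,\qquad q:=K^T\bone=d+r^2/\Gamma .
\]
In particular $d/2\le q\le3d/2$, so $q\ge\bone/2$ and $\|q\|_1\le3m$.

(i) Lemma~\ref{lem:log} gives $K^{-1}d\le2K^{-1}q\le4\log(12m)\bone$. Also $K^{-T}d\le2K^{-T}q=2\cdot\bone$.

(ii) Since $K^{-1}p=x(W)/y$, we have
\[
\bone-x(W)/y=K^{-1}(d+r^1)/\Theta .
\]
By (i), the entries of this vector lie between $0$ and $3\lambda/(2\Theta)\le\eps/2$. Finally, $(1-\eps/2)^{-1}\le1+\eps$.

(iii) By (ii), $y\le2X\bone$. From $p_vy_v=K_{vv}\ge q_v\ge1/2$ we get $p_v\ge1/(4X)$, which bounds the row sums from below. The column sums are at least $1/2$. Moreover $\bone^Tp\le\bone^TK\bone\le3m$, so $K_{vv}\le6mX$.

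(iv) Differentiating $Mx(W)=\bone$ gives $\partial\Phi/\partial W_{uv}=\alpha g_ux_v(W)$, where
\[
g=M^{-T}\bigl(d/x(W)\bigr)\ge M^{-T}(d/y)\ge\tfrac23M^{-T}(q/y)=\tfrac23\,p .
\]
The claim follows from $x(W)\ge y/2$.
\end{proof}

Item (ii) holds however the pair was obtained. It therefore suffices to keep the residual small at every node, which is the purpose of the next two sections.

\section{Spreading a residual locally}\label{sec:local}
In this section $K$ is a dominant matrix whose row and column $v$ can be read in $O(d_v)$ operations. We show that a vector can be spread out until it lies below $d$, at a cost almost proportional to its $1$-norm.

\begin{proposition}\label{prop:local}
Let $b\ge0$ with $\|b\|_1\le6m^2$. One can compute $z\ge0$ such that
\[
0\le b-Kz\le d,\qquad \|b-Kz\|_1\le\|b\|_1,\qquad \vol(\supp z)\le\omega(1+\|b\|_1),
\]
in $O(|\supp b|\log n)+\omega(1+\|b\|_1)$ expected operations.
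\end{proposition}

The middle inequality is automatic. Indeed, $K^T\bone\ge0$ implies that
\begin{equation}\label{eq:mass}
\|b-Kz\|_1\le\|b\|_1\quad\text{whenever } b\ge0,\ z\ge0,\ Kz\le b .
\end{equation}
Let $B=\lceil\exp\sqrt{\log m\log L}\,\rceil$. Let $j_*$ be the least integer such that $\beta:=B^{j_*}\ge6m^2$, and put
\begin{gather*}
\ell=\lceil\log_2(2\beta)\rceil,\qquad \sigma=\frac1{4(\ell+1)},\qquad \eta=\frac{\sigma}{3\Lambda},\qquad \tau=\frac\eta\Lambda,\\
D=2\log\frac{2(\beta+n)}{\tau},\qquad T=\Bigl\lceil\frac{9D^2B}{\sigma}\Bigr\rceil .
\end{gather*}
Then $\ell$, $1/\sigma$ and $D$ are $O(L)$, and $j_*=O(1+\sqrt{\log m/\log L})$.

\subsection{One set of nodes}
The only external algorithm we need is the following. An Eulerian Laplacian is a matrix with nonpositive off-diagonal entries and zero row and column sums.

\begin{theorem}[{\cite[Corollary~1.2]{CKK}}]\label{thm:solver}
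Let $\mathcal L$ be an Eulerian Laplacian of order $k$ with $s$ nonzero entries, let $b\perp\bone$ and let $0<\delta<1/2$. In $O(s\log^{O(1)}k\,\log(1/\delta))$ operations one can compute $\xi$ such that, with high probability,
$\|\xi-\mathcal L^\dagger b\|\le\delta\|\mathcal L^\dagger b\|$, where $\|w\|^2=w^T\mathcal Lw$.
\end{theorem}

We use it to sweep a residual out of a set without creating negative entries.

\begin{lemma}\label{lem:sweep}
Let $U\subseteq V$, $N=K_{UU}$ and $\nu\ge0$ with $\|\nu\|_1\le\beta$. In $\vol(U)L^{O(1)}$ expected operations one can compute $h\ge0$, supported on $U$, such that
\[
Kh\le\nu\qquad\text{and}\qquad h_U\ge N^{-1}\nu_U-2\eta\bone .
\]
\end{lemma}
\begin{proof}
Put $\xi^*=N^{-1}\nu_U$. We first find $\xi$ with $\|\nu_U-N\xi\|_\infty\le\tau$. The matrix
\[
\mathcal L=\begin{pmatrix}N&-N\bone\\-\bone^TN&\bone^TN\bone\end{pmatrix}
\]
is the Eulerian Laplacian of a strongly connected graph. It has $O(\vol(U))$ nonzero entries and maps $(\xi^*,0)$ to $(\nu_U,-\bone^T\nu_U)$. Apply Theorem~\ref{thm:solver} to this right-hand side, and subtract the last entry of the output from the others. On success, the resulting $\xi$ satisfies
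\[
(\xi-\xi^*)^TN(\xi-\xi^*)\le\delta^2(\xi^*)^TN\xi^* .
\]
The symmetric part of $N$ has its eigenvalues in $[\Lambda^{-1},2\Lambda]$, while $\|N\|_2\le2\Lambda$ and $\|\xi^*\|_2\le\Lambda\beta$. Hence $\|\nu_U-N\xi\|_2\le3\Lambda^3\beta\delta$. We take $\delta=\tau/(3\Lambda^3\beta)$, so that $\log(1/\delta)=O(L)$. We then test the residual, and repeat with fresh random bits if the test fails. Systems of bounded order are solved directly.

Since $\eta N\bone\ge\tau\bone$, we have
\[
N(\xi-\eta\bone)\le\nu_U\le N(\xi+\eta\bone).
\]
Set $h_U=(\xi-\eta\bone)^+$, and $h=0$ outside $U$. The right inequality gives $\xi^*\le\xi+\eta\bone\le h_U+2\eta\bone$. If $h_v>0$, then $(Kh)_v\le(N(\xi-\eta\bone))_v\le\nu_v$, because the off-diagonal entries are nonpositive. If $h_v=0$, then $(Kh)_v\le0\le\nu_v$.
\end{proof}

\subsection{The recursion}
Algorithm~\ref{alg:spread} alternates a sweep with a recursive call on a vector that is $B$ times smaller, and averages the iterates. The analysis shows that the residual cannot keep returning to the same nodes.

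\begin{algorithm}[ht]
\caption{$\textsc{Spread}_j(b)$, for $b\ge0$ with $\|b\|_1\le B^j$ and $j\le j_*$}\label{alg:spread}
\begin{algorithmic}[1]
\STATE If $j=0$, return $0$. Otherwise set $z=0$ and $\mu=(b-2\sigma d)^+$.
\FOR{each of $\ell$ phases}
\STATE $w=0$;
\FOR{rounds $k=1,\dots,T$}
\STATE $w_k=w+B\cdot\textsc{Spread}_{j-1}((\mu-Kw)/B)$;\quad $\nu_k=\mu-Kw_k$;
\STATE $H_k=\{v:(\nu_k)_v>\sigma d_v\}$;\quad $U_k=H_k\cup\supp w_k$;
\STATE $w=w_k+h_k$, where $h_k$ is given by Lemma~\ref{lem:sweep} for $U_k$ and $\nu_k$;
\ENDFOR
\STATE $\bar w=\frac1T\sum_kw_k$;\quad $z=z+\bar w$;\quad $\mu=(\mu-K\bar w-2\sigma d)^+$;
\ENDFOR
\STATE Return $z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:spread}
The output $z$ of Algorithm~\ref{alg:spread} satisfies $z\ge0$ and $0\le b-Kz\le d$.
\end{lemma}
\begin{proof}
For $j=0$ we have $b\le\bone\le d$. Let $j\ge1$, and assume the result for $j-1$. Consider a phase that starts with $\mu\ge0$, where $0<\|\mu\|_1\le B^j$; if $\mu=0$, nothing changes. By the inductive hypothesis, Lemma~\ref{lem:sweep} and \eqref{eq:mass}, all recursive calls are legitimate, $w$ is nondecreasing, and
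\begin{equation}\label{eq:inv}
Kw\le\mu,\qquad 0\le w\le K^{-1}\mu\le\Lambda\beta\bone,\qquad 0\le\nu_k\le Bd .
\end{equation}
We show that the phase at least halves $\|\mu\|_1$. Call a node $v\in H_k$ \emph{slow} in round $k$ if $(h_k)_v<(w_k)_v/(8D)$, and \emph{fast} otherwise.

\emph{Slow nodes carry little residual.} Fix $k$ with $H_k\ne\emptyset$. Put $U=U_k$, $N=K_{UU}$ and
\[
q=(\nu_k)_U+\tau\bone,\qquad g=N^{-1}q>0 .
\]
The matrix $\diag(g)N^T$ has nonnegative row sums, and its column sums form the vector $q$. By Lemma~\ref{lem:log}, $N^{-T}(q/g)\le D\bone$. Since $w_k$ is supported on $U$ and $Kw_k\le\mu$, we have $(w_k)_U\le N^{-1}\mu_U$. Therefore
\begin{equation}\label{eq:key}
\sum_{v\in U}\frac{q_v(w_k)_v}{g_v}\le(q/g)^TN^{-1}\mu_U\le D\|\mu\|_1 .
\end{equation}
For $v\in H_k$ we have $(N^{-1}(\nu_k)_U)_v\ge(\nu_k)_v/K_{vv}>3\eta$. Lemma~\ref{lem:sweep} and $\tau N^{-1}\bone\le\eta\bone$ then give
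\begin{equation}\label{eq:heavy}
(h_k)_v\ge\eta,\qquad g_v\le(h_k)_v+3\eta\le4(h_k)_v .
\end{equation}
Thus $(w_k)_v/g_v>2D$ at every slow node. By \eqref{eq:key}, the entries of $\nu_k$ at slow nodes add up to at most $\|\mu\|_1/2$.

\emph{No node is fast in many rounds.} Suppose that $v$ is fast in $F\ge1$ rounds. By \eqref{eq:heavy}, the $v$th entry of $w$ is at least $\eta$ after the first of them. Each later one multiplies that entry by at least $1+1/(8D)$. Now \eqref{eq:inv} and $\log(1+t)\ge t/(1+t)$ yield
\[
F\le1+(8D+1)\log(\beta/\tau)\le9D^2 .
\]

\emph{Averaging.} We have $\mu-K\bar w=\frac1T\sum_k\nu_k$. At a node $v$, the rounds with $v\notin H_k$ contribute at most $\sigma d_v$ to this average. The rounds in which $v$ is fast contribute at most $9D^2Bd_v/T\le\sigma d_v$. The slow contributions, summed over all nodes, amount to at most $\|\mu\|_1/2$. This proves the halving.

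After $\ell$ phases, $\|\mu\|_1\le\beta2^{-\ell}\le1/2$. Each of the $\ell+1$ positive parts taken in the algorithm sets aside a vector between $0$ and $2\sigma d$. The vector $b-Kz$ is the sum of these and of the final $\mu$. It therefore lies between $0$ and $2\sigma(\ell+1)d+\bone/2\le d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Call $\textsc{Spread}_j(b)$ with the least $j\ge0$ such that $\|b\|_1\le B^j$. Only the cost and the support remain to be bounded.

A call at level $j\ge1$ has $Q=\ell T$ rounds, where $2B\le Q=O(BL^4)$. In every round $\vol(H_k)\le B^j/\sigma$. Hence the support of the output and all the sets $U_k$ have volume at most $s_j$, where $s_0=0$ and
\[
s_j=Q(s_{j-1}+B^j/\sigma),\qquad\text{so that}\qquad s_j\le2BQ^j/\sigma .
\]
Also $\vol(\supp\mu)\le B^j/(2\sigma)\le s_j$ in every phase. Thus every vector formed in a round has $O(s_j)$ nonzero entries.

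Let $c_j$ be the expected cost at level $j$, not counting the initial pass over $b$, which we charge to the caller. Lemma~\ref{lem:sweep} gives $c_j\le Q(c_{j-1}+s_jL^{O(1)})$, and so
\[
c_j\le(j+1)BQ^{j+1}L^{O(1)}\le B^{j+2}L^{O(j_*)} .
\]
Since $B^j\le B(1+\|b\|_1)$ and $B^3L^{O(j_*)}\le\omega$, both $c_j$ and $s_j$ are at most $\omega(1+\|b\|_1)$.
\end{proof}

\section{Updating Katz centrality}\label{sec:update}
A change of $W$ disturbs both halves of the residual in Definition~\ref{def:bal}. Moreover, correcting $y$ disturbs the equation for $p$, and conversely. We first show that this interaction is weak, both entrywise and in the $1$-norm.

\subsection{Correcting a balanced pair}
\begin{lemma}\label{lem:correct}
Let $(y,p)$ be balanced for $W$ with residual $r$, and let $b\in\R^{2n}$ satisfy $|b|\le\hat d/2$. One can turn $(y,p)$ into a positive pair with residual $r-b+b'$, where
\[
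|b'|\le\kappa\hat d,\qquad \|b'\|_1\le(1+\kappa)\|b\|_1,\qquad |\supp b'|\le|\supp b|+\omega(1+\|b\|_1).
\]
The expected cost, including that of computing $b'$ and updating $r$, is $O(|\supp b|\log n)+\omega(1+\|b\|_1)$.
\end{lemma}
\begin{proof}
Write $b=(b^1,b^2)$. The matrix $K=\diag(p)M\diag(y)$ is dominant by Proposition~\ref{prop:pair}, and its entries are formed only when they are needed.

Apply Proposition~\ref{prop:local} with $K$ to the positive and negative parts of $2b^1/\kappa$, and with $K^T$ to those of $2b^2/\kappa$. This is allowed because $2\|b^i\|_1/\kappa\le4m(J+2)\le6m^2$. Subtracting and rescaling, we obtain $z^1,z^2$ such that $s=(s^1,s^2):=(Kz^1,K^Tz^2)$ satisfies
\begin{equation}\label{eq:s}
|b-s|\le\kappa\hat d/2,\qquad\|b-s\|_1\le\|b\|_1 .
\end{equation}
In particular, $|s|\le\hat d$ and $\|s\|_1\le2\|b\|_1$. Proposition~\ref{prop:pair}(i) gives
\begin{equation}\label{eq:z}
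|z^i|\le\lambda\bone,\qquad d^T|z^i|\le\lambda\|s^i\|_1\qquad(i=1,2).
\end{equation}
For example, $|z^1|\le K^{-1}d$ and $d^T|z^1|\le(K^{-T}d)^T|s^1|$. For $z^2$, exchange $K$ and $K^T$.

Replace $y$ by $y\circ(\bone-z^1/\Theta)$ and $p$ by $p\circ(\bone-z^2/\Gamma)$. Both vectors remain positive, since $\lambda<\Gamma\le\Theta$. Substitution in Definition~\ref{def:bal} shows that the new residual is exactly $r-s+c$, with
\[
c^1=-\frac{z^2}{\Gamma}\circ(d+r^1-s^1),\qquad c^2=-\frac{z^1}{\Theta}\circ(\Gamma d+r^2-s^2).
\]
The two brackets are bounded in absolute value by $3d$ and $3\Gamma d$. As $\Theta\ge\Gamma^2$, it follows that
\[
|c^1|\le(3/\Gamma)\,d\circ|z^2|,\qquad |c^2|\le(3/\Gamma)\,d\circ|z^1| .
\]
By \eqref{eq:z} and $3\lambda/\Gamma=\kappa/2$, we get $|c|\le\kappa\hat d/2$ and $\|c\|_1\le\kappa\|s\|_1/2\le\kappa\|b\|_1$. Together with \eqref{eq:s}, this shows that $b'=b-s+c$ satisfies the first two inequalities. Only entries in $\supp z^1\cup\supp z^2$ and at neighbouring nodes change. The bounds on the support and the cost therefore follow from Proposition~\ref{prop:local}.
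\end{proof}

\subsection{Removing edges and nodes}
We remove an edge by lowering its weight from $1$ to $0$ in small steps. The residual is stored in $J+1$ buffers, with the invariant
\begin{equation}\label{eq:buffers}
r=b_0+\dots+b_J,\qquad |b_i|\le\kappa\hat d\quad(i=0,\dots,J).
\end{equation}
A counter $t$ of the steps decides which buffers are merged, so that large corrections are rare. Algorithm~\ref{alg:update} gives the details. It can also raise a weight, which we use for the set-up.

\begin{algorithm}[ht]
\caption{Moving the weight of the edge $u\to v$ to a target in $\{0,1\}$}\label{alg:update}
\begin{algorithmic}[1]
\WHILE{$W_{uv}$ differs from the target}
\STATE move $W_{uv}$ towards the target by $\kappa/(\Theta\alpha p_uy_v)$, or up to the target if that is closer;
\STATE let $a\in\R^{2n}$ be the resulting change in $r$;
\STATE $t=t+1$;\quad $j=\max\{i\le J:2^i\text{ divides }t\}$;
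\STATE apply Lemma~\ref{lem:correct} to $b=a+b_0+\dots+b_j$;
\STATE set $b_i=0$ for $i<j$, and $b_j=b'$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We call one pass through the loop a \emph{step}, and $j$ its \emph{level}.

\begin{proposition}\label{prop:steps}
Algorithm~\ref{alg:update} preserves \eqref{eq:buffers}. If it changes $W$ into $W'$, it takes at most
\[
1+\frac{3\Theta}{\kappa}\,|\Phi(W)-\Phi(W')|
\]
steps.
\end{proposition}
\begin{proof}
Moving $W_{uv}$ by $\theta$ changes $r^1_u$ by $\Theta\alpha\theta p_uy_v$ and $r^2_v$ by $\Gamma\alpha\theta p_uy_v$ in absolute value. No other entry changes. Thus $a$ has two nonzero entries, each of size at most $\kappa$.

Since $(J+2)\kappa=1/2$, the pair $(y,p)$ stays balanced for every intermediate weight in line~2, and $|b|\le\hat d/2$. Lemma~\ref{lem:correct} therefore applies and restores \eqref{eq:buffers}.

Proposition~\ref{prop:pair}(iv) holds for all those intermediate weights. Hence every step, except possibly the last, changes $\Phi$ by at least $\kappa/(3\Theta)$. All these changes have the same sign.
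\end{proof}

\subsection{Computational cost}
\begin{proposition}\label{prop:cost}
Suppose that \eqref{eq:buffers} holds, with $t=0$ and $b_0=\dots=b_{J-1}=0$. Then the next $k$ steps, over any number of calls to Algorithm~\ref{alg:update}, cost at most $\omega k$ expected operations.
\end{proposition}
\begin{proof}
Consider a step of level $j<J$. Just before it, $b_j=0$. Indeed, either $t-2^j=0$, or step $t-2^j$ had level greater than $j$ and emptied $b_j$; and all steps since then had level less than $j$. So $b=a+\sum_{i<j}b_i$.

Using $\|a\|_1\le2\kappa$, $1+\sum_{i<j}2^i=2^j$ and Lemma~\ref{lem:correct}, induction over the steps gives
\[
\|b\|_1\le2\kappa(1+\kappa)^j2^j\le2^j,\qquad \|b_j\|_1\le2\kappa(1+\kappa)^{j+1}2^j .
\]
Here we used $(1+\kappa)^J\le e^{1/2}$ and $\kappa\le1/6$. The correction therefore adds at most $C2^j$ entries to the support, where $C\le\omega$ does not depend on $j$. The same induction gives
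\[
|\supp b|\le(2+jC)2^j,\qquad|\supp b_j|\le(2+(j+1)C)2^j .
\]
At level $J$ we simply have $\|b\|_1\le2m\le2^{J+1}$, and all the vectors involved have length $2n\le2^{J+2}$.

In both cases the step costs at most $\omega2^j$ expected operations. At most $k/2^j$ of the first $k$ steps have level $j$, and there are $J+1=O(\log m)$ levels.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a directed or undirected graph as above, let $\alpha\rho(A)<1$ and $0<\eps\le1$, and let a bound $X\ge\max_vx_v$ be given. After a set-up of expected cost $\omega m/\eps$, with $\omega$ as in \eqref{eq:omega}, edges and nodes can be removed online in any order so that the following hold. Let $\cS$ be the set of edges removed so far.
\begin{enumerate}
\item[(a)] After every removal, the stored vector $y$ satisfies
\[
x^\cS\le y\le(1+\eps)\,x^\cS .
\]
\item[(b)] The expected cost of all removals so far is at most
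\[
\omega\Bigl(|\cS|+\frac1\eps\sum_vd_v\log\frac{x_v}{x_v^\cS}\Bigr).
\]
\end{enumerate}
In particular, if $\log X=m^{o(1)}$, the total expected cost is $m^{1+o(1)}/\eps$, set-up included. This total bound and part (a) remain valid when removals are chosen in response to earlier outputs. Part (a) holds with certainty.
\end{theorem}
\begin{proof}
For $W=0$, the pair
\[
y=\frac{\Theta}{\Theta-1}\,\bone,\qquad p=\frac{\Theta-1}{\Theta}\,d
\]
has residual zero. Start from it, with $t=0$ and empty buffers, and insert the edges of $G$ with Algorithm~\ref{alg:update}. By Proposition~\ref{prop:steps}, this takes at most $m+3\Theta\Phi(A)/\kappa\le\omega m/\eps$ steps. Proposition~\ref{prop:cost} bounds their cost. Then perform one further correction of level $J$ with $a=0$, at cost $\omega m$, and reset $t=0$. This completes the set-up.

Process each removed edge with Algorithm~\ref{alg:update}. The invariant \eqref{eq:buffers} keeps the pair balanced, so (a) follows from Proposition~\ref{prop:pair}(ii). As $\Phi$ only decreases, the bounds of Proposition~\ref{prop:steps} telescope. The number of steps is therefore at most
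\[
|\cS|+\frac{3\Theta}{\kappa}\sum_vd_v\log\frac{x_v}{x_v^\cS},
\]
and Proposition~\ref{prop:cost} gives (b). The sum is at most $2m\log X$, which gives the total bound.

Randomness is used only in Lemma~\ref{lem:sweep}, where every result is tested before it is accepted. Thus (a), and the bounds on the number and size of the sweeps, hold for every outcome. Each sweep uses fresh random bits, so it needs $O(1)$ attempts in expectation whatever happened before. This proves the last assertions.
\end{proof}

Part (b) ties the cost to the loss of walks: removals that destroy a small fraction of the damped walks are cheap. The next result shows that the factor $m/\eps$ in the total cost cannot be avoided.

\begin{proposition}\label{prop:lower}
Let $G$ be the undirected star with an even number $k$ of leaves, so that $m=2k$. Let $\alpha=(2k)^{-1/2}$ and $2/m\le\eps\le1/6$. If half of its edges are removed one by one, any method that stores an array satisfying Theorem~\ref{thm:main}(a) overwrites its entries at least $m/(48\eps)$ times.
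\end{proposition}
\begin{proof}
When $i$ leaves are still attached, each of them has score
\[
\frac{1+\alpha}{1-\alpha^2i}=\frac{2k(1+\alpha)}{2k-i}.
\]
Let $t=\lceil2\eps k\rceil\le3\eps k$. For $k/2\le i\le k$, removing $t$ more edges divides this score by $1+t/(2k-i)\ge1+4\eps/3$. So each of the $k/2$ leaves that stay attached must be overwritten during every block of $t$ removals. There are at least $\lfloor1/(6\eps)\rfloor\ge1/(12\eps)$ such blocks.
\end{proof}

In this example $\alpha\rho(A)=1/\sqrt2$ and one can take $X=O(\sqrt m)$, so Theorem~\ref{thm:main} is optimal up to the factor $m^{o(1)}$.

\begin{remark}
For an undirected graph with $\gamma=1-\alpha\rho(A)$ not small, a much simpler method suffices. Put $\delta=\eps\gamma/(8\log(3\sqrt n/\gamma))$. Start from $y=x$, keep $s=\bone+\alpha Wy$ up to date, and reset $y_v$ to $s_v$ whenever $y_v>(1+\delta)s_v$.

Since $s$ only decreases, $s\le y\le(1+\delta)s$ holds between removals. Hence $x(W)\le y\le e^\delta x(e^\delta W)$. The function $t\mapsto\log x_v(e^tW)$ is convex, nonnegative at $0$, and at most $\log(3\sqrt n/\gamma)$ at $\gamma/2$. It follows that $y\le e^{3\eps/8}x(W)\le(1+\eps)x(W)$.

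Each node $v$ is reset $O(\delta^{-1}\log(n/\gamma))$ times at cost $O(d_v)$, for a total of $O(m\log^2(n/\gamma)/(\eps\gamma))$. The second vector $p$ and the local solver are what remove the factor $1/\gamma$.
\end{remark}

\section{Bounds on total network communicability}\label{sec:tc}
In this section $G$ is undirected, and $TC=\bone^Tx/n$ is its total network communicability~\cite{BK,ABF}. For an edge $e=\{u,v\}$ and a node $w$, Theorems~5.1 and~5.2 of~\cite{ABF} state that
\begin{align*}
n(TC-TC^{\{w\}})&\le x_w^2\bigl(1-\alpha^2\deg(w)\bigr)-1,\\
n(TC-TC^{\{e\}})&\le2\alpha x_ux_v-\alpha^2x_u^2-\alpha^2x_v^2 .
\end{align*}
These bounds can be arbitrarily far from the true loss. On the complete graph with $n\ge3$ nodes, every score equals $1/\gamma$, where $\gamma=1-\alpha(n-1)$. As $\gamma\to0$, both right-hand sides grow like $\gamma^{-2}$, whereas the left-hand sides are at most $n/\gamma$.

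Theorem~\ref{thm:main} gives bounds from both sides, with a guaranteed ratio however small the loss is.

\begin{corollary}\label{cor:tc}
In the setting of Theorem~\ref{thm:main}, let $G$ be undirected. For each removed edge $e=\{u,v\}$, let $y$ and $y'$ be the stored vectors just before and just after its removal, and put
\[
\Delta_e=\frac\alpha n\,(y_uy'_v+y_vy'_u).
\]
Let $TC_0$ and $TC_1$ be the total communicabilities at any two times, and let $\mathcal E$ be the set of undirected edges removed in between. Then
\[
\frac1{(1+\eps)^2}\sum_{e\in\mathcal E}\Delta_e\ \le\ TC_0-TC_1\ \le\ \sum_{e\in\mathcal E}\Delta_e .
\]
\end{corollary}
\begin{proof}
Let $\xi$ and $\xi'$ be the exact Katz vectors before and after the removal of $e$, and let $M=M^T$ be the matrix before it. The vector $M(\xi-\xi')$ has entries $\alpha\xi'_v$ at $u$ and $\alpha\xi'_u$ at $v$, and zeros elsewhere. Multiplying by $\xi^T=\bone^TM^{-1}$ gives
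\[
\bone^T(\xi-\xi')=\alpha(\xi_u\xi'_v+\xi_v\xi'_u),
\]
an identity that also appears in the proof of~\cite[Theorem~5.2]{ABF}. It involves no cancellation, so we can apply Theorem~\ref{thm:main}(a) to each factor and sum over $\mathcal E$.
\end{proof}

This covers a single edge, a single node, or any consecutive group of removals, at an extra cost of $O(1)$ per edge.

\section{Conclusions and future work}\label{sec:end}
When the initial scores satisfy $\log X=m^{o(1)}$, all Katz centralities can be kept within a factor $1+\eps$ through any sequence of removals, at total expected cost $m^{1+o(1)}/\eps$. For $2/m\le\eps\le1/6$, this is optimal up to the factor $m^{o(1)}$ for methods that store the scores explicitly.

The cost bound is amortized and assumes exact arithmetic. The factor $\omega$ is large, and we have not implemented the method. We do not know whether $\omega$ can be made polynomial in $L$, or whether a method that only answers queries about individual scores can depend more mildly on $\eps$.

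\end{document}
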